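# Limits of Acceleration in Quantum Maximum Entropy Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum entropy inference recovers the $m$ coefficients of a local Hamiltonian from the mean values of its terms. Each step of an iterative solver needs a new Gibbs state. Gao, Ji and Wei found numerically that Anderson mixing and L-BFGS can reduce thousands of steps to fewer than ten. We study how far such acceleration can go. We construct two-dimensional lattice Hamiltonians at constant temperature on which quantum iterative scaling, gradient descent, and their Anderson and BFGS accelerations need $\Omega(m^{1/3}\ln^{2/3}(1/\epsilon))$ steps to reach error $\epsilon$, for any memory and step sizes. The bound holds for all zero-respecting methods and is optimal for that class when $\epsilon\le1/m$. It persists near the solution, where a form of Anderson mixing attains it. If the Hamiltonian also has an unknown fixed local part, every randomized algorithm with inverse-polynomial precision needs $\Omega(\sqrt{m/\ln m})$ queries, even if it is given Hessians. Nesterov's method matches this up to logarithmic factors.

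## 1 Introduction

Maximum entropy inference selects the least informative state that agrees with given mean values. For local observables $H_1,\dots,H_m$, this is a Gibbs state, and finding its coefficients is known as the backward mapping. The problem is computationally hard even for classical models (Montanari, 2015). Iterative algorithms reduce it to the forward mapping, which returns the mean values in a trial Gibbs state. Preparing these states is expensive, so their number is a natural measure of cost.

Gao, Ji and Wei (2024) proved that quantum iterative scaling (QIS) and gradient descent (GD) converge locally at rate $1-\Omega(m^{-2})$ for lattice Hamiltonians at constant temperature. Ji and Wang (2027) improved the rate to $1-\Omega(m^{-1})$ through a volume-independent strong convexity bound. Gao, Ji and Wei also proposed two quasi-Newton accelerations, AM-QIS and L-BFGS-GD, which needed only four to eight steps on small spin chains. For Pauli chains, Kim and García-Pintos (2026) have since proved that projected GD needs only $O(\ln(m/\epsilon))$ steps.

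These results leave open whether acceleration removes the polynomial dependence on $m$ on general lattices. We show that it does not, already in two dimensions. To our knowledge, no lower bound polynomial in $m$ was known for accelerated methods on this problem. There are three contributions.

**A Lower Bound for Quasi-Newton Methods.** In the setting of the convergence theorem of Gao, Ji and Wei, we prove that $\Omega(m^{1/3}\ln^{2/3}(1/\epsilon))$ steps are necessary (Theorem 4.3). The bound covers all four of their algorithms and applies already at constant error.

The proof follows the chain principle of Nesterov (2004), in the zero-respecting form of Carmon et al. (2020). A cube-root law is known for general quadratics whose Hessian has bounded trace (Liu et al., 2023). Here the objective cannot be chosen freely: it must be the log-partition function of a lattice model with bounded couplings. We build the chain from low-temperature Ising rectangles. Spin-flip symmetry lets an algorithm advance by only one rectangle per query. The main technical step shows that the maximum entropy state carries a signal across $\ell$ rectangles of side $\ell$.

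**A Lower Bound for All Algorithms.** QIS and GD also accept a reference state $\sigma_0$. Suppose that $\sigma_0$ is the Gibbs state of an unknown lattice Hamiltonian, as when calibrating a device with uncontrolled couplings. Then every randomized algorithm needs $\Omega(\sqrt{m/\ln(m/\delta)})$ queries of precision $\delta$ (Theorem 4.4). This holds even if a query returns the whole reduced state of the controlled qubits. The construction uses competing phases to realize a maximum of many functions, in the spirit of Nemirovski and Yudin (1983).

**Matching Accelerations.** Both bounds are attained, including for non-commuting terms (Section 5). The algorithms combine the theorem of Ji and Wang with known tools. These are Nesterov's method, finite-difference Krylov iterations (Brown, 1987), and the treatment of outlying eigenvalues by Axelsson and Lindskog (1986) and Spielman and Woo (2009).

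## 2 Preliminary

Vector norms are Euclidean unless indicated, $\mathbf 1$ is the all-ones vector, and $Z_u$ is the Pauli $Z$ operator at site $u$. The positive constants $c,C$ may change from line to line.

For Hermitian terms with $\|H_j\|\le1$ and a full-rank state $\sigma_0$, define
$$\xi_\lambda\propto\exp(\ln\sigma_0+\lambda\cdot H),\qquad f(\lambda)=\ln\operatorname{tr}\exp(\ln\sigma_0+\lambda\cdot H)-\lambda\cdot\alpha .$$
The inverse temperature is absorbed into $\lambda$. Write $\langle O\rangle_\lambda=\operatorname{tr}(O\xi_\lambda)$. The target is $\alpha_j=\langle H_j\rangle_{\lambda^*}$, so $\lambda^*$ minimizes $f$. The *error* of $\lambda$ is
$$f(\lambda)-f(\lambda^*)=D(\xi_{\lambda^*},\xi_\lambda),$$
where $D$ is the relative entropy. The maximum entropy problem is the case in which $\sigma_0=I/d$ is maximally mixed.

Let $L=\nabla^2f$. By Duhamel's formula and Hölder's inequality, the derivative of $\operatorname{tr}e^X$ in directions $V_1,\dots,V_r$ has modulus at most $\operatorname{tr}e^X\prod_i\|V_i\|$. Hence
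$$L_{jj}\le1,\qquad \|L\|\le\operatorname{tr}L\le m,\qquad \|L(\lambda)-L(\lambda')\|\le\Lambda\|\lambda-\lambda'\|,\quad\Lambda=6m^{3/2}.\tag{1}$$

A *lattice family* $E$ is a list of traceless Hermitian terms of norm at most one, acting on qubits in a lattice of fixed dimension. The range of the terms and the number of terms per site are bounded by constants. The Gram matrix $\operatorname{tr}(E_iE_j)/d$ is bounded below by a positive constant.

In a *lattice instance*, the $H_j$ are $m$ members of such a family, $\sigma_0\propto\exp(\kappa\cdot E)$, and $\|\kappa\|_\infty,\|\lambda^*\|_\infty\le B$ for a constant $B\ge2$. Our examples use two layers of the square lattice. Interleaving the layers embeds them in $\mathbb Z^2$ with range two.

The following result is needed only for the upper bounds.

**Theorem 2.1** (Ji and Wang, 2027, Theorem 1.1). *For a lattice family and a constant $B'$, the Hessian of $\ln\operatorname{tr}\exp(\kappa\cdot E)$ on $\|\kappa\|_\infty\le B'$ is bounded below by a positive constant independent of the system size.*

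Passing to a principal submatrix gives a constant $a\in(0,1]$ with
$$L(\lambda)\succeq aI\qquad\text{for }\|\lambda\|_\infty\le3B.\tag{2}$$

## 3 Iterative Methods

A method queries points $\lambda^{(1)},\dots,\lambda^{(T)}$ and outputs $\lambda^{(T+1)}$. The starting point $\lambda^{(1)}$ is $0$ unless another is prescribed. A query returns $f(\lambda)$ and all the means $\langle H_j\rangle_\lambda$.

We call a method *zero-respecting* if $\lambda_j^{(t+1)}=0$ whenever
$$\alpha_j=0\qquad\text{and}\qquad\lambda_j^{(s)}=\langle H_j\rangle_{\lambda^{(s)}}=0\quad\text{for all }s\le t .$$
Nothing else is restricted. The method may know the terms and use unlimited computation.

With the encoding $F_j=(I+H_j)/2m$ of Gao, Ji and Wei, QIS and GD change $\lambda_j$ by
$$\frac1{2m}\ln\frac{1+\alpha_j}{1+\langle H_j\rangle_\lambda}\qquad\text{and}\qquad\text{a multiple of }\ \alpha_j-\langle H_j\rangle_\lambda,$$
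respectively. Both are zero-respecting. Anderson mixing forms linear combinations of earlier iterates and update vectors. So do BFGS and L-BFGS with a scalar initial matrix. Thus AM-QIS and L-BFGS-GD are zero-respecting for every memory size, mixing parameter, line search and Barzilai–Borwein rule.

For unrestricted algorithms we use a *$\delta$-oracle*. It returns $f(\lambda)$ to within $\delta$. It also returns a full classical description, accurate to $\delta$ in trace norm, of the reduced state of $\xi_\lambda$ on the qubits on which the $H_j$ act.

## 4 Lower Bounds on the Convergence Rate

Both constructions use the following description of the two phases of the Ising model, proved in Appendix A.

**Lemma 4.1.** *There are constants $J\ge2$ and $c_0\in(0,1/2]$ with the following property. Let $x$ be drawn from the free-boundary Ising measure, proportional to $\exp(J\sum_{u\sim v}x_ux_v)$, on an $\ell\times q\ell$ rectangle, where $q\ge1$ and $\ell\ge\max(q,6)$. Then $x=s\tau$, where $s$ is a fair sign independent of the spin configuration $\tau$, and*

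1. *$\mu_u:=\mathbb E\tau_u\ge3/4$ for every $u$;*
2. *if the law of $\tau$ is tilted by $e^{g\cdot\tau}$ with $\|g\|\le q^{-1/2}$, its covariance matrix lies between $c_0I$ and $I$.*

Place squares $S_0,\dots,S_k$ of side $\ell$ in a row. For $1\le i\le k$, let the rectangle $R_i$ occupy $S_{i-1}\cup S_i$ in layer $i\bmod2$. For a site $u$ of $R_i$, let $z_{i,u}$ be its Pauli $Z$ operator divided by the corresponding number $\mu_u$ of Lemma 4.1. Set $z_{0,u}=0$. There are two kinds of terms:

- the *bonds* $Z_uZ_v$, for neighbors in the same rectangle;
- for $0\le i<k$, the terms $\frac38(z_{i+1,u}-z_{i,u})$ with $u\in S_i$, which together form *link $i$*.

These terms are traceless, pairwise orthogonal and of norm at most one. Their Gram matrix is at least $\frac9{64}I$, and there are at most $5k\ell^2$ of them. We take $\sigma_0=I/d$.

We now define $\lambda^*$. Every bond has coefficient $J$, and link $i$ has coefficient vector $\frac83v_i\in\mathbb R^{S_i}$. Fix $v_0=\eta\mathbf 1/\ell$, and choose $v_1,\dots,v_{k-1}$ to minimize the partition function. By stationarity,
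$$\alpha_j=0\quad\text{for every term in links }1,\dots,k-1.\tag{3}$$

The idea behind this choice is as follows. Condition (3) makes consecutive rectangles agree on their overlap. Magnetizing a whole rectangle by $M$ costs entropy of order $M^2$, since it only biases the choice of phase. A difference $\Delta M$ between its halves costs order $\ell^2(\Delta M)^2$. The magnetization should therefore persist over about $\ell$ rectangles. Appendix B proves this.

**Proposition 4.2.** *There are constants $\ell_0,\eta_0,C_1$ such that the following holds for $k\ge\ell\ge\ell_0$ and $0<\eta\le\eta_0$. The minimizer exists, $\|v_i\|\le C_1\eta\le3/8$ for all $i$, and some site $u$ of $R_k$ satisfies*
$$|\langle Z_u\rangle_{\lambda^*}|\ge\tfrac14\,\eta\,e^{-C_1k/\ell}.$$

We can now prove the main result.

**Theorem 4.3.** *There are constants $c,\epsilon_0>0$ such that, whenever $e^{-cm}\le\epsilon\le\epsilon_0$, there is a two-dimensional lattice instance with $m$ terms and $\sigma_0=I/d$ on which every zero-respecting method needs at least*
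$$c\,m^{1/3}\ln^{2/3}(1/\epsilon)$$
*exact queries to reach error $\epsilon$. The bound holds from the starting point $0$, and also from a starting point within distance $O(\sqrt m\,\epsilon^{1/4})$ of $\lambda^*$.*

*Proof.* Set
$$\eta=\epsilon^{1/4},\qquad r=\Big\lfloor\frac{\ln(1/\epsilon)}{8C_1}\Big\rfloor,\qquad \ell=\big\lfloor(m/5r)^{1/3}\big\rfloor,\qquad k=r\ell .$$
For small $c$ and $\epsilon_0$, we have $r\ge1$, $\ell\ge\ell_0$ and $\eta\le\eta_0$. Use the instance above, and add $Z$ terms on isolated qubits, with coefficient zero, until there are exactly $m$ terms. The second starting point has all bonds equal to $J$ and all other coefficients zero. Its distance from $\lambda^*$ is $O(\eta\sqrt k)$.

We claim that all links $i\ge t$ vanish in $\lambda^{(t)}$. This holds for $t=1$ at either starting point. Suppose that it holds up to time $t$. In each query so far, the rectangles $R_i$ with $i\ge t+1$ carry only bond terms. Flipping all spins of such a rectangle preserves the Hamiltonian, whatever its bond coefficients are. Its spins therefore have mean zero, and so do all terms in links $i\ge t+1$. By (3), these links vanish in $\lambda^{(t+1)}$. This proves the claim.

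If $T\le k-2$, all spins of $R_k$ thus have mean zero in the output state. By Pinsker's inequality and Proposition 4.2, the error is at least
$$\tfrac1{32}\,\eta^2e^{-2C_1r}\ge\tfrac1{32}\,\epsilon^{3/4}>\epsilon .$$
Hence $T\ge k-1=\Omega(m^{1/3}r^{2/3})$. ∎

Some restriction on the method is unavoidable here, since the terms and $\alpha$ determine $\lambda^*$ without any queries. The restriction can be dropped when the reference state is unknown. The next theorem is proved in Appendix C.

**Theorem 4.4.** *For $m\ge2$ and $0<\delta\le1$, there is a distribution over two-dimensional lattice instances on $\operatorname{poly}(m/\delta)$ qubits, each with a $\delta$-oracle, with the following properties.*

1. *The terms are $m$ fixed single-qubit $Z$ operators and $\alpha=0$. Only $\sigma_0$ is random.*
2. *Every randomized algorithm that accesses $\sigma_0$ only through the oracle, and reaches error at most $1$ with probability at least $1/2$, needs at least $c\sqrt{m/\ln(m/\delta)}-2$ queries.*

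These instances are commuting, so a query determines every entry of the Hessian to within $O(\delta)$. The same is true for derivatives of any fixed order. The bound therefore applies to Newton's method and to higher-order methods at this precision.

## 5 Optimal Acceleration

Near the solution, the rate in Theorem 4.3 is achieved by Algorithm 1. Its update is Anderson's least-squares extrapolation, with mixing parameter zero and orthogonal history directions. It is zero-respecting.

> **Algorithm 1: Anderson mixing with orthogonal history.** Starting from $x$, repeat:
>
> 1. Let $g=\nabla f(x)$ and $u=4\Lambda\|g\|/a^2$. If $u\le\sqrt\epsilon$, return $x$.
> 2. Set $\rho=u/6$, $\ r=\lceil(m/a)^{1/3}\ln^{2/3}(2/\rho)\rceil$, $\ h=\rho a/(12r\Lambda)$ and $q_1=g/\|g\|$.
> 3. For $i=1,\dots,2r$, compute $y_i=(\nabla f(x+hq_i)-g)/h$. Let $q_{i+1}$ be the normalized component of $y_i$ orthogonal to $q_1,\dots,q_i$. Leave this loop if that component is zero.
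> 4. Let $Y$ have the computed $y_i$ as columns, and let $U$ have the corresponding $q_i$. Choose $w$ to minimize $\|g-Yw\|$, and replace $x$ by $x-Uw$.

The following two results are proved in Appendix D. They allow non-commuting terms.

**Theorem 5.1.** *Consider any lattice instance and $0<\epsilon\le1/2$.*

1. *From any point within distance $cm^{-5/2}$ of $\lambda^*$, Algorithm 1 reaches error $\epsilon$ with $O(m^{1/3}\ln^{2/3}(1/\epsilon))$ exact queries.*
2. *From $0$, Nesterov's projected method reaches error $\epsilon$ with $O(\sqrt m\ln(m/\epsilon))$ queries, even if each mean has error $\delta\le c\epsilon m^{-3/2}$.*

For large $m$ and $e^{-cm}\le\epsilon\le m^{-13}$, the second starting point of Theorem 4.3 lies in the neighborhood of part 1. The two bounds then agree up to a constant. For constant $\epsilon$ and $\delta=m^{-2}$, part 2 matches Theorem 4.4 up to a factor $O(\ln^{3/2}m)$.

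No example can improve Theorem 4.3 for its whole class of methods, even from the starting point $0$.

**Proposition 5.2.** *On every lattice instance, some zero-respecting method started at $0$ reaches error $\epsilon\le1/2$ with $O(m^{1/3}\ln^{2/3}(m/\epsilon))$ queries.*

This method uses knowledge of the instance to solve subproblems exactly, so it is not a practical algorithm. It shows that the worst-case zero-respecting complexity is $\Theta(m^{1/3}\ln^{2/3}(1/\epsilon))$ for $e^{-cm}\le\epsilon\le1/m$.

## 6 Discussions

The few iterations observed on small chains cannot become a general guarantee in two dimensions. Our hard instances are commuting, while the upper bounds allow arbitrary local terms. In the models considered here, non-commutativity therefore does not change the worst-case exponent of $m$. Phase coexistence already accounts for it.

Two questions remain. For $\sigma_0=I/d$, a cold start and moderate accuracy, our efficient algorithm uses about $\sqrt m$ queries, while the lower bound is $m^{1/3}$. We do not know which is the right answer for efficient methods. Also, Theorem 4.3 uses terms that are differences of two Pauli operators, together with their exact zero means. It does not cover families made only of Pauli strings, or the variant of QIS that appends the element $I-\sum_jF_j$.

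## A Bounds on the Covariance Matrix

We prove Lemma 4.1 using the contour argument of Peierls (1936) and a two-copy exchange in the style of van den Berg (1993).

**Contours.** Call two edges adjacent if they lie on a common unit square. The squares generate the cycle space, so an edge set is a cut exactly when it meets every square in an even number of edges. Each connected component of a cut is therefore a cut. A *contour* is a nonempty connected cut. Two contours are *compatible* if they have no equal or adjacent edges.

The endpoints of a contour $\gamma$ with $n$ edges lie in a box with at most $n+1$ rows and columns. If $n+1<\ell$, the complement of the box is connected, so one side of the cut lies inside the box. Call that side $A_\gamma$. Otherwise, fix either side as $A_\gamma$. In both cases $|A_\gamma|\le q(n+1)^2$.

The *footprint* $\bar A_\gamma$ consists of $A_\gamma$ and the corners of all squares containing an edge of $\gamma$. Since $q\le\ell$, its diameter is $O(n^2)$. Incompatible contours have intersecting footprints.

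The disagreement edges of $x$ split into a compatible family of contours. Put
$$\tau_u=(-1)^{\#\{\gamma\text{ in the family}\,:\,u\in A_\gamma\}}.$$
Then $\tau$ and $x$ have the same disagreement edges, so $x=s\tau$ for a sign $s$. This is a bijection between configurations and pairs consisting of a sign and a compatible family. The weight is proportional to $\prod_\gamma e^{-2J|\gamma|}$, so $s$ is fair and independent of $\tau$.

**The Peierls bound.** Tilt by $e^{g\cdot\tau}$ with $\|g\|\le q^{-1/2}$. Deleting $\gamma$ changes $g\cdot\tau$ by at most $2\|g\||A_\gamma|^{1/2}\le4|\gamma|$. Hence distinct contours $\gamma_1,\dots,\gamma_r$ are all present with probability at most $\prod_ie^{-(2J-4)|\gamma_i|}$. Define
$$\Gamma_{uv}=\sum_{\gamma:\ u,v\in\bar A_\gamma}e^{-(2J-4)|\gamma|}.$$
Each edge has at most six adjacent edges. So at most $\operatorname{poly}(n)36^n$ contours of size $n$ have a given site in their footprint, and each footprint has $\operatorname{poly}(n)$ sites. Choose the absolute constant $J$ so large that all row sums of $\Gamma$ are at most $1/8$. A site then lies in some footprint with probability at most $1/8$. This gives $\mu_u\ge3/4$.

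**The upper bound.** Take independent copies $\tau,\tau'$ of the tilted law. Join two contours, from either copy, when their footprints intersect. Let $\mathcal C$ be the component containing the contours whose footprints contain $u$. It may be empty. Let $V$ be the union of its footprints.

Move every contour of $\mathcal C$ to the other copy. This is an involution that preserves compatibility. It exchanges $\tau$ and $\tau'$ on $V$ and changes neither elsewhere, so it preserves the joint weight. When $v\notin V$, it reverses the sign of $(\tau_u-\tau_u')(\tau_v-\tau_v')$. When $v\in V$, a chain of distinct contours, labelled by their copies, joins $u$ to $v$. Thus
$$|\operatorname{Cov}(\tau_u,\tau_v)|\le2\Pr[v\in V]\le2\sum_{r\ge1}\big((2\Gamma)^r\big)_{uv}.$$
The row sums are at most $2/3$, so the covariance matrix is at most $I$.

**The lower bound.** Let $W$ be the set of sites in one coset of $2\mathbb Z^2$. The contours $\partial\{u\}$ with $u\in W$ are pairwise compatible, and $A_{\partial\{u\}}=\{u\}$. Condition on all other contours.

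With probability at least $7/8$, the contour $\partial\{u\}$ is compatible with the conditioned ones. The compatible singletons then occur independently, each with odds in $[e^{-8J-2},1]$. Hence $\operatorname{Var}(h\cdot\tau)\ge c\sum_{u\in W}h_u^2$ for every $h$. Averaging over the four cosets completes the proof. ∎

## B Proof of Slow Decay

We prove Proposition 4.2. For an $\ell\times2\ell$ rectangle, define
$$\phi(g)=\ln\mathbb E\exp\Big(\sum_ug_u\tau_u/\mu_u\Big),\qquad\psi(g)=\ln\frac{e^{\phi(g)}+e^{\phi(-g)}}2 .$$
Put $v_k=0$ and $g_i=(v_{i-1},-v_i)$. The Gibbs state is a product over rectangles. Up to a constant, its log-partition function is $\sum_{i=1}^k\psi(g_i)$, and $\nabla\psi(g_i)$ is the vector of means of the $z_{i,u}$.

The function $\psi$ is even and has positive definite Hessian, so it is coercive. The minimizer therefore exists and is unique. It depends continuously on $\eta$ by the implicit function theorem, and it vanishes at $\eta=0$.

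**The response of one rectangle.** We have $\nabla\phi(0)=\mathbf 1$. Lemma 4.1 gives $c_0I\preceq\nabla^2\phi(g)\preceq2I$ for $\|g\|\le1/2$. Set $M=\tanh\frac{\phi(g)-\phi(-g)}2$. For such $g$, Taylor's formula yields
$$\nabla\psi(g)=M\mathbf 1+Qg,\qquad c_0I\preceq Q\preceq2I,\qquad|\operatorname{artanh}M-\mathbf 1\cdot g|\le\tfrac12\|g\|^2,\tag{4}$$
where $Q$ is an average of Hessians of $\phi$ along $[-g,g]$.

Write $M_i,Q_i$ for these quantities at $g_i$. Assume for now that
$$|M_i|\le c_0,\qquad\|g_i\|\le c_0\qquad\text{for all }i.\tag{5}$$
Split $Q_ig_i=(e_i^-,e_i^+)$ into its left and right halves. Stationarity reads
$$M_i\mathbf 1+e_i^+=M_{i+1}\mathbf 1+e_{i+1}^-,\qquad1\le i<k.\tag{6}$$

Decompose $v_i=p_i\mathbf 1/\ell+w_i$ with $w_i\perp\mathbf 1$. Then $p_0=\eta$, $p_k=0$ and $w_0=w_k=0$. Fix $\theta\in(0,1)$ with $\theta^{-3}=1+c_0/4$. For $1\le i,r\le k$, define
$$y_i=|M_i|+|p_{i-1}|+|p_i|,\qquad Y_r=\max_i\theta^{|i-r|}y_i .$$
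Since $y_1\ge\eta$, every $Y_r$ is positive.

**Step 1: the scalars control the fields.** Fix $r$ and put $\omega_i=\theta^{3|i-r|}$. Take the inner product of (6) with $\omega_iw_i$ and sum over $i$. This gives
$$\sum_{i=1}^k(\omega_{i-1}w_{i-1},-\omega_iw_i)\cdot Q_ig_i=0 .$$
Since $|\omega_{i-1}-\omega_i|\le c_0\omega_i/4$, the vector in parentheses is within $\omega_i(c_0\|g_i\|/4+y_i)$ of $\omega_ig_i$. By (4),
$$\frac{c_0}2\sum_i\omega_i\|g_i\|^2\le2\sum_i\omega_iy_i\|g_i\| .$$
The Cauchy–Schwarz inequality now gives
$$\|g_r\|^2\le\frac{16}{c_0^2}\sum_i\omega_iy_i^2\le\frac{16}{c_0^2}\,Y_r^2\sum_i\theta^{|i-r|}\le CY_r^2 .\tag{7}$$

**Step 2: the scalars vary slowly.** Equations (4)–(6) imply
$$\ell\,|M_{i+1}-M_i|\le2\|g_i\|+2\|g_{i+1}\|,\qquad\ell\,|p_{i-1}-p_i|=|\mathbf 1\cdot g_i|\le2|M_i|+\|g_i\|.\tag{8}$$
For neighboring indices $i,i'$ we have $Y_{i'}\le Y_i/\theta$. So (7) and (8) give
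$$|y_{i'}-y_i|\le CY_i/\ell .$$

We claim that $Y_r=y_r$ for every $r$, provided $\ell_0$ is large. Suppose that the maximum defining $Y_r$ is attained at $i\ne r$. The triangle inequality gives $\theta^{|i-r|}Y_i\le Y_r$, so $Y_i=y_i$. The neighbor $i'$ of $i$ in the direction of $r$ then satisfies $y_{i'}\ge(1-C/\ell)y_i>\theta y_i$. This contradicts maximality. Consequently, for all $i$ and $r$,
$$\|g_i\|\le Cy_i,\qquad y_i\ge e^{-C|i-r|/\ell}\,y_r .\tag{9}$$

**Step 3: removing assumption (5).** Let $\bar y=\max_iy_i$. Taking the inner product of (6) with $v_i$ and summing gives
$$\sum_ig_i\cdot\nabla\psi(g_i)=v_0\cdot(M_1\mathbf 1+e_1^-)\le C\eta\ell\,\bar y .$$
By (4) and (5), the $i$-th summand is at least $M_i^2+\frac{c_0}2\|g_i\|^2\ge cy_i^2$. Since $k\ge\ell$, (9) shows that the sum is at least $c\ell\bar y^2$. Hence $\bar y\le C\eta$, and $|M_i|,\|g_i\|\le C\eta$ for all $i$.

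For small $\eta_0$, assumption (5) thus implies the same inequalities with $c_0/2$ in place of $c_0$. The set of $\eta\in[0,\eta_0]$ for which (5) holds is therefore both open and closed. It contains $0$, so it is the whole interval. In particular $\|v_i\|\le C\eta$.

**Step 4: the last rectangle.** By (9), $y_k\ge\eta e^{-Ck/\ell}$. Since $p_k=0$, (8) gives $|p_{k-1}|\le Cy_k/\ell$, so $|M_k|\ge(1-C/\ell)y_k$. The average entry of $\nabla\psi(g_k)$ differs from $M_k$ by at most $C\|g_k\|/\ell$. Its modulus is therefore at least $y_k/3$ for large $\ell_0$. Some $z_{k,u}$ has a mean of at least this modulus. Multiplying by $\mu_u\ge3/4$ completes the proof. ∎

## C Lower Bound for All Algorithms

We prove Theorem 4.4 first for a mixture of product measures, and then realize the mixture on the lattice.

### C.1 A mixture with hidden weights

Put $\omega=10+\ln(m/\delta)$. If $m<64\omega$, the claimed bound is trivial for small $c$. Otherwise let $K\ge2$ be the largest power of two with $16\omega K^2\le m$.

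Take the $K\times K$ Sylvester–Hadamard matrix and delete its constant column. Repeat the other columns cyclically to obtain rows $h_1,\dots,h_K\in\{\pm1\}^m$. Each column occurs at least $16\omega K$ times. Hence $\sum_ih_i=0$, and every probability vector $\pi$ satisfies
$$\Big\|\sum_i\pi_ih_i\Big\|^2\ge16\omega K^2\,\|\pi-\mathbf 1/K\|^2 .\tag{10}$$

Let $-b_1,\dots,-b_K$ be independent exponential variables with mean $\omega K$. The event $G=\{-\sum_ib_i\le4\omega K^2\}$ has probability at least $3/4$. The hard distribution is that of $b$ conditioned on $G$.

For a fixed $\mu\in[3/4,1-c_0/2]$, define laws on $[K]\times\{\pm1\}^m$ by
$$\nu(i,x)\propto e^{b_i}\prod_j\frac{1+\mu h_{ij}x_j}2,\qquad\nu_\lambda\propto e^{\lambda\cdot x}\nu .$$
The function $u_i(\lambda)=\ln\mathbb E_\nu[e^{\lambda\cdot x}\mid i]$ and the conditional law $\nu_\lambda(\cdot\mid i)$ do not depend on $b$. Under $\nu_\lambda$, the index has law $\pi_\lambda(i)\propto e^{b_i+u_i(\lambda)}$. The objective for $\alpha=0$ is
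$$f_0(\lambda)=\ln\sum_ie^{b_i+u_i(\lambda)}-\ln\sum_ie^{b_i}.$$

Call $i$ *active* at $\lambda$ if $b_i+u_i(\lambda)$ is within $\omega$ of its maximum over $i$. The inactive indices have total $\pi_\lambda$-mass at most $Ke^{-\omega}\le e^{-10}\delta$. The oracle omits them from the mixture and from the first sum in $f_0$. From the second sum it omits the indices inactive at $0$.

**A good output has many active indices.** Assume $G$. The function $f_0$ has a minimizer because $\nu$ has full support. Let $\nu^*$ be the tilted law there, and let $\pi^*$ be its index marginal.

The law $\nu^*$ minimizes $D(\cdot,\nu)$ subject to $\mathbb Ex=0$. A feasible competitor is obtained from $\nu$ by making the index uniform. Since $b_i\le0$, this gives $D(\nu^*,\nu)\le-\frac1K\sum_ib_i\le4\omega K$. Pinsker's inequality in each coordinate, Jensen's inequality and (10) give
$$D(\nu^*,\nu)\ge\frac12\sum_i\pi_i^*\big\|\mathbb E_{\nu^*}[x\mid i]-\mu h_i\big\|^2\ge\frac{\mu^2}2\Big\|\sum_i\pi_i^*h_i\Big\|^2\ge4\omega K^2\|\pi^*-\mathbf 1/K\|^2 .$$
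Thus $\|\pi^*\|^2\le2/K$, and any set of at most $K/8$ indices has $\pi^*$-mass at most $1/2$. If at most $K/8$ indices are active at $\lambda$, data processing yields
$$f_0(\lambda)-\min f_0=D(\nu^*,\nu_\lambda)\ge\tfrac12\cdot10-\ln2>4 .\tag{11}$$

**A query reveals few indices.** As in Garg et al. (2021), we bound the expected progress per query. Give the algorithm the active set and its values $b_i$ at every query. Add an initial query at $0$ and a final query at the output. This information determines all oracle answers.

Fix the algorithm's random coins, and do not yet condition on $G$. Given the history, the unrevealed $b_i$ are independent, and each is conditioned only to lie below a known threshold $t_i\le0$. At the next query, condition also on the maximizing index and on the maximum $V$ of $b_i+u_i$.

By memorylessness, for every other unrevealed index, $b_i+u_i$ equals $\min(t_i+u_i,V)$ minus an exponential variable with mean $\omega K$. That index is active with probability at most $1/K$. So each query reveals at most two new indices in expectation. An index that stays unrevealed only acquires a new threshold, which preserves the description above.

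By Markov's inequality, the output after $T$ queries has more than $K/8$ active indices with probability at most $16(T+2)/K$. Conditioning on $G$ multiplies this bound by at most $4/3$. By (11), reaching $f_0$-error at most $4$ with probability $1/2$ requires $T+2\ge K/43$.

### C.2 Realization at constant temperature

Two-dimensional Ising models are known to simulate general spin models when the coupling strengths may grow (De las Cuevas and Cubitt, 2016). We need a version with bounded couplings.

**Lemma C.1.** *Let $P$ be a multilinear polynomial of degree at most two on $\{\pm1\}^q$, with coefficients of modulus at most $W\ge1$. Let $m\le q$ and $0<\delta\le1$. There is a two-layer Ising model on $\operatorname{poly}(qW/\delta)$ sites, with in-layer couplings $0$ or $J$, and with fields and interlayer couplings of modulus at most one, that has the following property.*

*Its marginal on $m$ designated sites is pointwise within a factor $e^{\pm\delta}$ of the law of $(s_j\zeta_j)_{j\le m}$. Here $s$ has law proportional to $e^{P(s)}$, and the $\zeta_j$ are independent signs, independent of $s$, with a common mean $\mu\in[3/4,1-c_0/2]$. The geometry and $\mu$ depend only on $q,W,\delta$.*

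*Proof.* Drop the constant term of $P$. Put $W'=qW+\ln(4q/\delta)$ and
$$P'(s,s')=\sum_{i<i'}P_{ii'}s_is'_{i'}+\sum_iP_is_i+W'\sum_is_is_i' .$$
Summing over each $s_i'$ separately shows that $\sum_{s'}e^{P'(s,s')}$ equals $e^{P(s)+qW'}$ times a factor in $[1,e^{\delta/4}]$. The moduli of the coefficients of $P'$ sum to at most $\Omega=3q^2W'$.

Use $q$ horizontal $\ell\times q\ell$ Ising rectangles in one layer and $q$ vertical ones in the other. Before they are coupled, Lemma 4.1 gives them independent fair signs $s_i,s'_i$ and configurations $\tau,\tau'$. Designate the same corner of each of the first $m$ horizontal rectangles, and let $\zeta_j$ be the value of $\tau$ there. These are independent, with a common mean $\mu\ge3/4$ satisfying $1-\mu^2\ge c_0$.

Let $z,z'$ denote the spins of the two layers divided by the corresponding $\mu_u$. In $P'$, replace $s_is'_{i'}$ by the average of $z_uz_u'$ over the crossing of rectangles $i$ and $i'$. Replace the linear term $s_i$ by the average of $z_u$ over one crossing of rectangle $i$. Add the result to the exponent of the Ising weight. It equals $P'(s,s')+\Delta$, where $|\Delta|\le3\Omega$.

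Lemma 4.1 gives $\ln\mathbb Ee^{g\cdot(\tau-\mathbb E\tau)}\le1/2$ for $\|g\|\le q^{-1/2}$. Hence, for $\|h\|\le2/\ell$,
$$\Pr\big[|h\cdot(\tau-\mathbb E\tau)|\ge t\big]\le4e^{-t\ell/(2\sqrt q)} .$$
With $\hat\tau_u=\tau_u/\mu_u$, write $\hat\tau_u\hat\tau'_u-1=(\hat\tau_u-1)\hat\tau_u'+(\hat\tau_u'-1)$. Apply the tail bound to each of the at most $3q^2$ resulting averages, conditioning on $\tau'$ where necessary. For fixed $s,s'$, this gives
$$\Pr[|\Delta|>\delta/8]\le12q^2e^{-\delta\ell/(32\Omega\sqrt q)} .$$

Conditioning on $\zeta$ multiplies this probability by at most $(4/c_0)^q$. Choose $\ell=\operatorname{poly}(qW/\delta)$, with $\ell\ge\max(q,6)$, so that the conditional probability is at most $e^{-3\Omega}\delta/16$ and $2\Omega/\ell^2\le1$. The new couplings are then at most one, and
$$\mathbb E[e^\Delta\mid s,s',\zeta]\in[e^{-\delta/4},e^{\delta/4}].$$
Summing over $s'$ and normalizing proves the lemma. ∎

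*Proof of Theorem 4.4.* For $s\in\{\pm1\}^m$ and $y\in\{0,1\}^K$, take
$$P=\sum_ib_iy_i-W_0\Big[\Big(1-\sum_iy_i\Big)^2+\sum_j\Big(s_j-\sum_iy_ih_{ij}\Big)^2\Big].$$
The bracket is a nonnegative integer. It vanishes exactly when $y$ indicates a single index $i$ and $s=h_i$.

All other assignments have total weight at most $2^{m+K}e^{-W_0}$. On $G$ we have $|b_i|\le m$, so the valid assignments give every outcome of $(s_j\zeta_j)$ a weight of at least $e^{-m}(c_0/4)^m$. For a suitable $W_0=O(m+\ln(1/\delta))$, the law of $(s_j\zeta_j)$ is thus within a factor $e^{\pm\delta/16}$ of the $x$-marginal of $\nu$.

Rewrite $y$ in $\pm1$ variables. Apply Lemma C.1 with precision $\delta/16$ and a coefficient bound valid for all $b\in G$, and use its value of $\mu$ in Section C.1. Let $\sigma_0$ be the resulting Gibbs state, and let $H_j$ be $Z$ on the $j$-th designated site.

For every $\lambda$ we then have $|f(\lambda)-f_0(\lambda)|\le\delta/8$, and the tilted marginals agree within a factor $e^{\pm\delta/4}$. The oracle of Section C.1 is therefore a $\delta$-oracle for this instance. Error at most $1$ for $f$ implies error less than $4$ for $f_0$, so $T+2\ge K/43=\Omega(\sqrt{m/\ln(m/\delta)})$.

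It remains to bound $\lambda^*$. The total coupling on any site is at most $4J+2$. If $|\lambda_j|>4J+2$, every conditional mean of the $j$-th spin has the sign of $\lambda_j$, so its mean is nonzero. Hence $\|\lambda^*\|_\infty\le4J+2$. ∎

## D Proofs for Optimal Acceleration

*Proof of Theorem 5.1, part 1.* Consider a round with $\|x-\lambda^*\|\le1$ and $u\le1/2$. By (1), both conditions hold initially if $\|x-\lambda^*\|\le a^2m^{-5/2}/48$. Let $L=L(x)$. By (1),
$$\|y_i-Lq_i\|\le\zeta:=\Lambda h/2=\rho a/(24r).$$

Let $\mathcal V_i=\operatorname{span}(q_1,\dots,q_i)$, kept constant after an early exit. Let $d_i$ be the component of $Lq_i$ orthogonal to $\mathcal V_{i+1}$. Since $y_i\in\mathcal V_{i+1}$, we have $\|d_i\|\le\zeta$. Summing over the columns of $U$, define
$$\tilde L=L-\sum_i(d_iq_i^{\mathsf T}+q_id_i^{\mathsf T}).$$
This matrix is symmetric and has the same trace as $L$. It maps $\mathcal V_i$ into $\mathcal V_{i+1}$ for $i\le2r$, because $d_j\cdot q_i=0$ when $j\ge i-1$. Moreover,
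$$\|Y-LU\|\le\rho a/12,\qquad\|Y-\tilde LU\|\le\rho a/4,\qquad\tilde L\succeq aI/2 .$$

Suppose $r<m$. Apart from its $r$ largest eigenvalues $\beta_1,\dots,\beta_r$, the spectrum of $\tilde L$ lies in $[a/2,m/r]$. Let $p(z)$ be the product of $\prod_i(1-z/\beta_i)$ and the degree-$r$ Chebyshev polynomial of that interval, normalized so that $p(0)=1$. Then
$$\|p(\tilde L)\|\le2\exp\big(-2r\sqrt{ar/2m}\big)\le\rho .$$
If $r\ge m$, take instead a polynomial with $p(0)=1$ that vanishes on the whole spectrum.

In both cases $\deg p\le2r$, so $p(\tilde L)g=g-\tilde LUw_0$ for some $w_0$, and $\|w_0\|\le4\|g\|/a$. It follows that
$$\|g-Yw\|\le\|g-Yw_0\|\le2\rho\|g\|.$$
The vector $Yw$ is an orthogonal projection of $g$, so $\|w\|\le2\|g\|/a$. Therefore
$$\|\nabla f(x-Uw)\|\le\|g-LUw\|+\tfrac\Lambda2\|w\|^2\le3\rho\|g\|+2\Lambda\|g\|^2/a^2=u\|g\| .$$

The next value of $u$ is thus at most $u^2$. By (2), the next point is within $3\|g\|/a\le1$ of $\lambda^*$, so both conditions persist. At termination the error is at most $\|g\|^2/2a\le u^2\le\epsilon$.

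A round costs $O(m^{1/3}\ln^{2/3}(1/u))$ queries, and $\ln(1/u)$ at least doubles in each round. The total is dominated by the last round, in which $u>\sqrt\epsilon$. ∎

*Proof of Theorem 5.1, part 2.* We include the standard argument in order to track the oracle error. Put $\tau=\sqrt{a/m}$, start with $x=z=0$, and iterate
$$y=\frac{x+\tau z}{1+\tau},\qquad x^+=\Pi\big(y-\tilde g/m\big),\qquad z^+=x+\frac{x^+-x}\tau .$$
Here $\tilde g$ is the reported gradient at $y$, and $\Pi$ is the projection onto $[-B,B]^m$. The next query is $x^++\frac{1-\tau}{1+\tau}(x^+-x)$, so (2) applies throughout.

For $w$ in the box, (1), (2) and the projection inequality give
$$f(x^+)\le f(w)+\tfrac{m-a}2\|w-y\|^2-\tfrac m2\|w-x^+\|^2+2Bm\delta .$$
Take $w=(1-\tau)x+\tau\lambda^*$. Then
$$w-x^+=\tau(\lambda^*-z^+),\qquad w-y=\tau\,\frac{\tau(\lambda^*-x)+(\lambda^*-z)}{1+\tau}.$$
Apply strong convexity to $f(w)$ and convexity to $\|w-y\|^2$. The terms in $\|x-\lambda^*\|^2$ cancel. For $\Phi=f(x)-f(\lambda^*)+\frac a2\|z-\lambda^*\|^2$, we obtain
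$$\Phi^+\le(1-\tau)\Phi+2Bm\delta .$$
Initially $\Phi=O(m)$. After $T$ steps the error is therefore $O(me^{-\tau T}+m^{3/2}\delta)$. ∎

*Proof of Proposition 5.2.* Let $A_t$ be the set of coordinates allowed to be nonzero at time $t$, with $A_1=\emptyset$. Let $\lambda^{(t)}$ minimize $f$ over the points of $[-B,B]^m$ supported on $A_t$. Denote its error by $\Delta_t$, and put $R_t=\frac a2\sum_{j\notin A_t}(\lambda_j^*)^2$.

The gradient $g$ at $\lambda^{(t)}$ is supported on $A_{t+1}$. Let $N=A_{t+1}\setminus A_t$ and $n_t=|N|$. Strong convexity and the optimality of $\lambda^{(t)}$ give
$$\Delta_t+R_t\le g\cdot(\lambda^{(t)}-\lambda^*)\le\|g_N\|\,\|\lambda_N^*\| .$$
If $n_t=0$, the error is zero. Otherwise the step $-g_N/n_t$ stays in the box, and (1) gives $\|g_N\|^2\le2n_t(\Delta_t-\Delta_{t+1})$. Also $\|\lambda_N^*\|^2=\frac2a(R_t-R_{t+1})$. The arithmetic–geometric mean inequality now yields
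$$\Delta_{t+1}+R_{t+1}\le\big(1-\sqrt{a/n_t}\big)(\Delta_t+R_t).$$
Since $\sum_tn_t\le m$, convexity gives $\sum_{t\le T}n_t^{-1/2}\ge T^{3/2}/\sqrt m$. The error after $T$ queries is therefore $O\big(m\exp(-T^{3/2}\sqrt{a/m})\big)$. ∎
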